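# Lap for lap: A short proof of the equality theorems for min-sum on single-cycle graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Belief propagation; Constraint optimization; Minimum mean cycles

## Abstract

Min-sum is the form of belief propagation used for constraint optimization. Cohen, Rachmut, Lev and Zivan showed that on a single-cycle graph it can produce ties that small unary costs do not remove. If the algorithm does not converge and its routes are periodic from the start, the beliefs for the values on the periodic route tie in every period. If periodicity begins later, such ties depend on the initial parts, or tails, of the routes.

We derive their three theorems from one observation about a closed route of least mean cost. A short pigeonhole argument replaces the periodicity theorem on which they rely. As in their work, beliefs are measured as route costs, and necessity of the tail conditions assumes that no ties are accidental. Necessity concerns the values on the periodic route, and we show that it fails for other values.

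## 1. Introduction

Belief propagation [10] solves problems on graphical models by passing messages between neighboring nodes. In its min-sum version, a message lists a cost, called a belief, for each value of a variable. The algorithm is exact on trees. On a single cycle, in the absence of ties, it either converges to an optimal assignment or oscillates [4,11]. Farinelli et al. [3] proposed removing ties by adding small random unary costs.

Cohen et al. [1,2] showed that this remedy can fail. Their central result, Theorem 1 of [2], gives recurring ties when the algorithm oscillates and is periodic from the first iteration. Their Theorems 2 and 3 allow an initial non-periodic phase. The only proof we know of is theirs. It uses the periodicity theorem of Forney et al. [4], backtrack cost trees [12], a lemma and four propositions. Its structural part examines the choices made by the algorithm, to show that the periodic route uses no row or column of a cost table twice in a period.

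We obtain this structure before running the algorithm. A closed route of least mean cost can be chosen to repeat no value, and a lap of it has the same components wherever it starts. Our contributions are as follows:

1. We prove each of the three theorems from this fact in a few lines, keeping their numbering. The proof of Theorem 1 needs only the minimal route of a message to be periodic from the start.
2. We prove in one paragraph that the periodic phase exists for the values concerned. No external result is used.
3. We clarify two points of scope. The necessity part of Theorem 3, which assumes that no ties are accidental, holds for values on the periodic route. This is the case treated by the proof in [2], and the unrestricted statement is false. Also, when unary costs are kept in separate function-nodes, the sum of two route costs differs by one unary term from the sum used to select a value.

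Section 2 gives background and Section 3 introduces routes and laps. Section 4 proves the theorems, Section 5 discusses their scope, and Section 6 concludes.

## 2. Background

### 2.1. Constraint optimization on a single cycle

Variables $X_1,\dots,X_n$, $n\ge2$, are arranged clockwise in a cycle. Each has a finite domain of size at most $d$, and values of different variables are regarded as distinct. A function-node joins each variable to the next. It holds a table with a real cost $C(x,y)$ for each pair of their values.

A variable may also have a unary function-node, which charges $u(x)$ for the value $x$. Where there is none, $u=0$. Unary costs can instead be merged into an adjacent table without changing the optimization problem.

### 2.2. Min-sum belief propagation

All messages are zero at iteration 0. At iteration $t\ge1$, unary nodes send $u$, while variable-nodes and binary function-nodes send, respectively,

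$$Q^t_{X\to F}=\sum_{F'\ne F}R^{t-1}_{F'\to X},\qquad R^t_{F\to Y}(y)=\min_x\{C(x,y)+Q^{t-1}_{X\to F}(x)\}.$$

We omit normalizing constants, which do not affect ties.

Fix a direction, clockwise (cw) or counterclockwise (ccw). Let $b^m(x)$ be the belief for $x$ that its variable-node sends in that direction at iteration $2m$. Then

$$b^0=0,\qquad b^{m+1}(y)=\min_x\{b^m(x)+C(x,y)+u(y)\},\tag{1}$$

where $x$ ranges over the domain of the preceding variable.

It suffices to consider even iterations. Indeed, $Q^1=Q^0$ gives $Q^{2m+1}=Q^{2m}$ along the cycle. For $m\ge1$, the message arriving from the preceding function-node is $R^{2m-1}=R^{2m}=b^m-u$.

Following the way routes are priced in [2, Section 3 and Fig. 5], we include $u(x)$ in every belief for $x$. Thus "belief" means $b^m(x)$. This convention matters only when there are separate unary nodes (see Section 5.2).

### 2.3. Earlier analyses of single-cycle graphs

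Weiss [11], Horn [6] and Forney et al. [4] study the algorithm by unrolling the cycle into a chain. The role of the periodic route of least mean cost comes from this line of work, and minimum mean cycles are themselves classical [7]. The insight that ties arise when routes collect the same entries in different orders is due to Cohen et al. [1,2].

Long optimal walks are also studied in max-plus algebra. Nachtigall [9] bounded the time after which their weights become periodic when one endpoint lies on an optimal cycle; see also Merlet et al. [8, Lemma 3.2]. Our Lemma 1 is a version of that result. We prove it by replacing a closed subwalk with optimal cycles, a technique used by Hartmann and Arguelles [5].

## 3. Preliminaries

**Definition 1.** A *route* of $m$ steps is a sequence $x_0,\dots,x_m$ of values of consecutive variables, taken in one direction. It is *closed* if $m\ge1$ and $x_m=x_0$. The *components* of a step from $x$ to $y$ are the entry $C(x,y)$ of the table it crosses and, if present, the unary entry $u(y)$. We write $E_r$ for the multiset of components of a route $r$. The *cost* of $r$ is their sum.

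Entries are identified by their positions in the tables. They are counted with multiplicity, so we write unions with $+$.

By induction on (1), $b^m(x)$ is the least cost of an $m$-step route ending at $x$ in the given direction. A route attaining this cost is a *cheapest route* to $x$. A *minimal route* of a message is a cheapest route for its least belief.

A closed route that repeats a value before its end splits into two shorter closed routes, one of which has no greater mean cost per step. The least mean is therefore attained by one of the finitely many closed routes without repetition. Reversing a closed route preserves its components, so this mean is the same in both directions.

**Definition 2.** Fix a closed route $\Gamma$ of least mean cost that repeats no value. Let $M$ be its set of binary table entries, $A^M$ its set of values, $L$ its number of steps and $W$ its cost. A *lap* is one traversal of $\Gamma$, from any of its values and in either direction.

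Since $\Gamma$ passes through the variables in cyclic order, it contains the same number $\bar d$ of values of each. Hence

$$L=\bar d\,n.$$

This is the periodic route of [2], where it is taken to be unique. Our proofs apply to any choice of $\Gamma$. As in Theorem 1 of [2], non-convergence is expressed by the condition $\bar d>1$.

**Observation 1.** *Let $x\in A^M$ and $k\ge0$. In each direction, exactly one route of $kL$ steps ends at $x$ and has all its binary entries in $M$. It consists of $k$ laps, so its components are $kE_\Gamma$ and its cost is $kW$.*

**Proof.** Since $\Gamma$ repeats no value, exactly one entry of $M$ leads to each value of $A^M$ in a given direction. Tracing back from $x$ therefore follows $\Gamma$, and every $L$ steps complete a lap. □

We say that a route *stays in $M$* when all its binary entries belong to $M$.

**Definition 3.** An iteration $t_0=2s$ is a *settling time* if, for every $m\ge s$, every $x\in A^M$ and each direction, some cheapest $m$-step route to $x$ stays in $M$ after its first $s$ steps. Given $t_0$, the *route of the belief* $b^m(x)$ means any such route $r$. Its first $s$ steps form its *tail*, $\operatorname{tail}(r)$.

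This is the property of $t_0$ used in the proofs of [2]. We do not require $t_0$ to be the earliest such time.

## 4. Conditions for belief and assignment equality

**Definition 4.** Let $x\ne x'$ be values of one variable. At iteration $2m$, they exhibit *belief equality* if $b^m(x)=b^m(x')$ in some direction. They exhibit *assignment equality* if $S^m(x)=S^m(x')$, where $S^m=b^m_{cw}+b^m_{ccw}$.

For necessity only, we use the standing assumption of [2, Section 4] that no ties are accidental:

**(G)** The two sums being compared are equal only if they have the same multiset of components.

For example, (G) holds with probability one if every entry receives an independent, continuously distributed perturbation. A violation would have to satisfy one of countably many nontrivial linear equations.

The theorems take $t_0$ as given, and their proofs use only Observation 1. The following lemma shows that $t_0$ exists, and so replaces the appeal to [4].

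**Lemma 1.** *Iteration $2dL$ is a settling time.*

**Proof.** Fix $m$, a direction and $x\in A^M$. Choose a cheapest $m$-step route to $x$ that stays in $M$ after its first $p$ steps, with $p\le m$ as small as possible. Suppose that $p\ge dL$. The $d+1$ values at positions $0,L,\dots,dL$ lie in one domain, so two of them coincide. The closed route between them has $jL$ steps for some $j\ge1$, and it costs at least $jW$ by the choice of $\Gamma$. Delete it and append $j$ laps at $x$. The new route has the same length and endpoint, costs no more, and stays in $M$ after $p-jL$ steps. This contradicts the choice of $p$. □

### 4.1. Immediate convergence

In [2], the case $t_0=0$ is introduced as a property of the minimal route, and is then applied to the routes of all values in $A^M$. One inequality covers both meanings.

**Theorem 1.** *Let $\bar d>1$ and $k\ge1$, and consider a message sent along the cycle at iteration $2k\bar d n$. Suppose that $t_0=0$ is a settling time, or that some minimal route of this message stays in $M$. Then the beliefs in the message for all $\bar d$ values in $A^M$ equal $kW$.*

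**Proof.** Let $x$ be one of these values. Put $z=x$ under the first hypothesis, and let $z$ be the endpoint of the minimal route under the second. In either case, a cheapest route to $z$ stays in $M$, and the belief for $z$ is at most that for $x$. By Observation 1,

$$kW=b^{kL}(z)\le b^{kL}(x)\le kW,$$

where the last inequality holds because $k$ laps form a route to $x$. □

If the hypothesis holds in both directions at a variable, then $S^{kL}=2kW$ on its $\bar d$ values in $A^M$. These values therefore exhibit assignment equality as well.

**Example 1.** Take three variables with values $a,b$. Each table charges 1 for equal letters and 0 for different letters. Add any nonnegative unary costs whose total $W$ is less than $1/2$. The zero entries form a closed route of six steps and cost $W$. Every other closed route without repetition has mean at least $1/6$. Thus the zero entries form $M$, and $\bar d=2$.

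Consider a route of $6k$ steps, of which $j\ge1$ are outside $M$. Its other steps form at most $j+1$ stretches along $\Gamma$. Together these contain at least

$$\frac{6k-j-5(j+1)}6\ge k-2j$$

complete laps. The route costs at least $j+(k-2j)W>kW$, so it is not cheapest. Theorem 1 now gives belief equality every 12 iterations, for every such choice of unary costs. The same calculation applies if the unary costs are merged into the tables.

### 4.2. Non-immediate convergence

Let $t_0=2s$ be any settling time, and let $t-t_0=2k\bar d n$ with $k\ge0$. At iteration $t$, the route $r$ of a belief for $x\in A^M$ consists of its tail followed by $kL$ steps in $M$. Observation 1 gives

$$E_r=E_{\operatorname{tail}(r)}+kE_\Gamma.\tag{2}$$

The last term depends on neither the value nor the direction.

**Theorem 2.** *Let $t_0$ be a settling time. Belief equality occurs at iteration $t$ if:*

1. *$\bar d>1$;*
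2. *$t-t_0=2k\bar d n$ for an integer $k\ge0$;*
3. *in some message, the beliefs for two distinct values $x,x'\in A^M$ have routes $r_x,r_{x'}$ with $E_{\operatorname{tail}(r_x)}=E_{\operatorname{tail}(r_{x'})}$.*

**Proof.** By (2), the two routes have the same components, and hence the same cost. □

**Theorem 3.** *Let $t_0$ be a settling time, let $t-t_0=2k\bar d n$ for an integer $k\ge0$, and assume (G). Assignment equality between values of $A^M$ occurs at iteration $t$ if and only if:*

1. *$\bar d>1$;*
2. *some variable has distinct values $x,x'\in A^M$ whose routes satisfy*

$$E_{\operatorname{tail}(r_x^{cw})}+E_{\operatorname{tail}(r_x^{ccw})}=E_{\operatorname{tail}(r_{x'}^{cw})}+E_{\operatorname{tail}(r_{x'}^{ccw})}.\tag{3}$$

*The conditions are sufficient even without (G).*

**Proof.** A variable has distinct values $x,x'\in A^M$ exactly when $\bar d>1$. For such a pair, (2) shows that the components of $S^{t/2}(x)$ and $S^{t/2}(x')$ are obtained by adding $2kE_\Gamma$ to the two sides of (3). Hence (3) holds exactly when these sums have the same components. This implies that the sums are equal, and under (G) it is equivalent to their equality. □

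The same cancellation shows that, under (G), the tail condition of Theorem 2 is also necessary for the given pair of beliefs to tie at these iterations.

Finally, the tail in (2) ends at $x$. It is itself a cheapest route, since otherwise $r$ could be improved. Thus $b^{s+kL}(x)=b^s(x)+kW$ for $x\in A^M$. Differences between these beliefs therefore recur in every period, as noted in [2].

## 5. Scope of the results

### 5.1. Values outside the periodic route

The wording of Theorem 3 in [2] does not restrict the tied values to $A^M$, although its proof of necessity does. The restriction cannot be dropped.

**Example 2.** Take three variables with values $a,b,c$. The tables for $(X_1,X_2)$ and $(X_2,X_3)$ charge 0 for equal letters and 10 otherwise. The table for $(X_3,X_1)$ charges 0 for $(a,a)$, charges 1 for each of $(a,b)$, $(b,c)$ and $(c,a)$, and charges 10 otherwise.

Here $\Gamma$ is unique and uses only $a$, so $\bar d=1$ and $L=3$. By Lemma 1, we may take $t_0=18$ and $t=t_0+2L=24$. A route costing less than 10 changes its letter only at the third table. Listing beliefs in the order $a,b,c$, we obtain at $X_1$

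$$b^{12}_{cw}=(0,1,2),\qquad b^{12}_{ccw}=(0,2,1),\qquad S^{12}=(0,3,3).$$

Thus $b$ and $c$ exhibit assignment equality although $\bar d=1$.

This tie is not accidental. For each of $b$ and $c$, the two routes join into a walk of 24 steps that remains at $a$ except for one excursion $a\to b\to c\to a$. The two excursions differ only by a shift of three steps, so the sums have the same components. The four cheapest routes and $\Gamma$ are unique, so they survive all sufficiently small perturbations of the tables. The tie therefore persists in instances satisfying (G).

### 5.2. Separate unary function-nodes

When unary costs are absent or merged into the tables, $S^m(x)$ is exactly the sum that a variable-node uses to select its value. With a separate unary node, both route costs include $u(x)$, so the sum received at iteration $2m\ge2$ is $S^m(x)-u(x)$. In Example 1, this is $2kW-u(x)$. The outgoing messages of the variable-node tie, but its selection sums need not.

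The proof of Theorem 3 also covers these selection sums. They tie exactly when

$$S^m(x)+u(x')=S^m(x')+u(x).$$

The criterion is therefore (3) with the component $u(x')$ added on the left and $u(x)$ added on the right. As before, it is sufficient in general and necessary under (G).

## 6. Conclusion

The equality theorems of Cohen et al. follow from the fact that all laps of a closed route have the same components. Choosing a route of least mean cost without repeated values gives the period $\bar d n$ directly, and one exchange argument shows that cheapest routes to its values can be taken to follow it after a bounded number of steps. Without tails, the beliefs for these values tie after every period. With tails, the laps cancel and only the tails remain to be compared.
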